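# On the Minimum Cost of Pushing Back a Bistable Front in a Strip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a controlled reaction-diffusion equation modeling pest removal, on a line or on a strip of unit width. The source is bistable, and the free front invades with speed $\delta\ge0$. Up to constant factors, we determine the least $\mathbf L^1$ cost of reducing the population by an amount $D\geq 1$ at a time $T\geq 2$, among all time-dependent controls. The answer involves an exponent $\theta\in\,]0,1[$, which equals $\ln2/\ln3$ for cubic sources. As $\delta\to0$ within a compact family of sources, the optimal traveling profiles of Bressan, Chiri and Salehi can thus be improved by a factor of order $|\ln\delta|^{1-\theta}$, and no more. In the last section we cap the effort of an additive control on the line, with $\delta=0$. For small caps, no control achieves a higher speed than the optimal traveling profile. Above an explicit cap, which is sharp under a concavity assumption, the best displacement at time $T$ has order $T(\ln T)^{1-\theta}$.

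## 1. Introduction

Reaction-diffusion equations with a removal term are a standard model for the containment of an invasive species. In [6], Bressan, Chiri and Salehi studied the equation
$$u_t=f(u)+\Delta u-g(u,\alpha),\tag{1.1}$$
where $u\in[0,1]$ is a population density and $\alpha\ge0$ is a control. The removal is either *additive*, $g=\alpha$, or *proportional*, $g=\alpha u$. They computed the least effort $E(c)$ that sustains a traveling profile with speed $c$, and used it as the price of moving the boundary of a contaminated set. Our aim is to find how much can be saved by controls which are not traveling waves.

As in Section 6 of [6], we work on the strip $\Sigma=\mathbb R\times\,]0,1[$ with Neumann conditions. Functions independent of $x_2$ give the problem on the line. We assume:

**(A1)** *$f\in\mathcal C^2([0,1])$, $f(0)=f(1)=0$, $f'(0)<0$ and $f'(1)<0$. There is exactly one other zero $u^*$, and $f'(u^*)>0$.*

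**(A2)** *$\int_0^1f(u)\,du\ge0$.*

Without control there is then an increasing traveling wave $U(x_1+\delta t)$ joining $0$ to $1$, with $\delta\geq0$. In the notation of [6], its speed is $c^*=-\delta$. We normalize $U(0)=1/2$ and take $u(0,x)=U(x_1)$. A control is admissible if it is measurable, bounded, nonnegative, and keeps $u\geq 0$. The effort at time $t$ and the reduction achieved at time $T$ are
$$\mathcal E(t)\doteq\int_\Sigma\alpha(t,x)\,dx,\qquad \mathcal R(T)\doteq\int_\Sigma\bigl(U(x_1+\delta T)-u(T,x)\bigr)dx .$$
The last integrand is nonnegative. Setting the front back by a distance $D$ gives $\mathcal R(T)=D$. We consider the problem

**(OP)** *Given $D\ge1$ and $T\ge2$, find the infimum $J(D,T)$ of $\int_0^T\mathcal E(t)\,dt$ among admissible controls with $\mathcal R(T)\ge D$.*

Let $\lambda_0,\lambda_1$ be the exponential rates at which $U$ approaches $0$ and $1$. Set
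$$\rho\doteq\frac{\lambda_0}{\lambda_1},\qquad\theta\doteq\frac{\ln2}{\ln(2+\rho)},\qquad\ell\doteq\ln\bigl(e+\min\{T,1/\delta\}\bigr),$$
with $1/0=+\infty$. Our main result states that, for both choices of $g$,
$$J(D,T)\asymp D\cdot\min\{D,\ell\}^{\theta-1}.\tag{1.2}$$
Here $\asymp$ means that the ratio of the two sides lies between two positive constants. These constants, as well as those denoted by $C$, are uniform as $f$ ranges in a $\mathcal C^2$-compact family satisfying (A1)–(A2). In particular, they do not degenerate as $\delta\to0$.

**Remark 1.1.** For $f(u)=u(1-u)(u-u^*)$ with $u^*\le1/2$, one has $U(y)=(1+e^{-y/\sqrt2})^{-1}$ and $\delta=(1-2u^*)/\sqrt2$. Hence $\theta=\ln2/\ln3$. When $\delta=0$ one has $\rho^2=f'(0)/f'(1)$, so that every $\theta\in\,]0,1[$ occurs for some source.

The exponent can be understood as follows. For $\delta=0$, a pest-free interval of length $L$ survives for a time $e^{\lambda_0L}$, while an infested interval of length $w$ survives for a time $e^{\lambda_1w}$. Two free intervals at a distance slightly less than $\rho L$ therefore join at no cost. Doubling the cost multiplies the free length by $2+\rho$, and iteration leads to a control acting on an approximate Cantor set. The main difficulty is to show that nothing more is gained by steering the intervals during their exponentially long lives.

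The paper is organized as follows. Section 2 constructs lower solutions with many interfaces. Sections 3 and 4 prove the upper and the lower bound in (1.2). In Section 5 we deduce that, for $\delta>0$ and every speed $c>c^*$, the least mean effort among all controls satisfies
$$\overline E(c)\asymp\frac{E(c)}{[\ln(e+1/\delta)]^{1-\theta}}.\tag{1.3}$$
Section 6 treats additive controls on the line, with $\delta=0$, under the constraint $\mathcal E(t)\le m$. For small $m$, the speed of the optimal traveling profile cannot be exceeded. For
$$m>m^*\doteq2\Bigl(2\int_{u^*}^1f(u)\,du\Bigr)^{1/2},\tag{1.4}$$
the largest possible $\mathcal R(T)$ has order $T(\ln T)^{1-\theta}$. If $f$ is concave on $[u^*,1]$, no such acceleration occurs for $m\le m^*$.

Whether general controls can move a flat interface at a cost below $E(c)$ was asked by Bressan [5, Question 1 and the discussion following it]. Proposition 6.1 in [6] excludes this for traveling profiles in the strip, with concave source and additive control. For bistable sources and proportional control, Bianchini and Trifone [3, 4] characterized the optimal profiles and showed that $E$ need not be convex. They leave open the correct limit cost, which they expect to vanish when $\int_0^1f\le0$. Convexifying $E$ only saves a bounded factor (Remark 5.1), whereas the factor in (1.3) is unbounded. Our lower bounds use the fixed width of the strip, and we make no claim about the $\Gamma$-limit in the whole plane. For the moving set problem and for other controlled profiles, see [7, 8].

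The exponentially slow attraction of interfaces is classical [9, 10, 12]. The correction term in our lower solutions comes from Fife and McLeod [11]. The number $\theta$ is Newhouse's lower bound [15] for the dimension of a Cantor set of thickness $1/\rho$, and (4.6) adapts the inequality behind that bound. The effect of fragmenting the initial data in bistable equations is studied in [1].

## 2. Traveling waves and lower solutions

For functions independent of $x_2$ we write $x$ in place of $x_1$. This section uses only (A1), so that $\delta$ may have either sign. The profile solves $U''-\delta U'+f(U)=0$, and
$$\lambda_0=\tfrac12\Bigl(\delta+\sqrt{\delta^2-4f'(0)}\Bigr),\qquad\lambda_1=\tfrac12\Bigl(-\delta+\sqrt{\delta^2-4f'(1)}\Bigr).$$
Its orbit joins two hyperbolic saddles and depends continuously on $f$. This gives the standard estimates
$$U'\asymp U(1-U),\qquad|U''|\le CU',\qquad U(-y)\asymp e^{-\lambda_0y},\quad1-U(y)\asymp e^{-\lambda_1y}\quad(y\ge0).\tag{2.1}$$

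Extend $f$ to a $\mathcal C^1$ function which is affine on each side of $[0,1]$. Fix $\Lambda,\nu>0$ and $\eta\in\,]0,1/4[$ such that $|f'|,|f''|\le\Lambda$, while $f'\le-\nu$ outside $]2\eta,1-2\eta[$. A *lower solution* is a bounded Lipschitz function such that, in distributional sense,
$$\mathcal Lu\doteq u_t-u_{xx}-f(u)\le0.$$

We first describe a single pest-free interval, of radius $r\in\mathbb R$. With $r^+=\max\{r,0\}$ and $y=|x|-r$, define
$$H_r(x)\doteq U(y)+s(r)\,U'(y)\,\Xi(y),\qquad s(r)\doteq s_0e^{-2\lambda_0r^+},\qquad\Xi(y)\doteq\int_y^\infty\frac{(1-U)^3}{3(U')^2}.$$

**Lemma 2.1.** *If the constant $s_0\in\,]0,1]$ is small enough, then for $x\ne0$ one has*
$$U(y)\le H_r\le U(y+1),\tag{2.2}$$
$$\tfrac12U'(y)\le\partial_{|x|}H_r\le2U'(y),\qquad\tfrac12U'(y)\le-\partial_rH_r\le2U'(y),\tag{2.3}$$
$$\partial_x^2H_r+f(H_r)\ge\bigl(\delta-\tfrac12|\delta|\bigr)U'(y)+\tfrac12s(r)\bigl(1-U(y)\bigr)^2.\tag{2.4}$$
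*At $r=0$, the bound (2.3) holds for both one-sided derivatives.*

**Proof.** By (2.1), the functions $\Xi$ and $|\Xi'|$ are bounded for $y\ge0$, and are at most $Ce^{-2\lambda_0y}$ for $y\le0$. Since $y\ge-r^+$, we have
$$s\,\Xi+s|\Xi'|\le Cs_0,\qquad(U')^2\,\Xi\le C(1-U)^2.$$
Together with $|U''|\le CU'$ and $|s'|\le2\lambda_0s$, this gives (2.2)–(2.3). The function $\varphi=U'\Xi$ satisfies
$$\varphi''+f'(U)\varphi=\delta U''\,\Xi+(1-U)^2,\qquad s\varphi^2\le Cs_0(1-U)^2.$$
By Taylor's formula, the left side of (2.4) is at least
$$\delta U'+s\delta U''\Xi+s(1-U)^2-\Lambda s^2\varphi^2.$$
This proves (2.4) for small $s_0$. ∎

A *layer* is a function $H(t,x)$ of one of the following two kinds.

- A *front*: $H=U(y)$, with $y=\pm x-r(t)$.
- A *hole* centered at $\bar x$: $H=H_{r(t)}(x-\bar x)$, with $y=|x-\bar x|-r(t)$.

Given $b(t)\ge0$ and $v\ge0$, we move a front and a hole respectively by
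$$\dot r=-\delta+b,\qquad\qquad\dot r=-\delta^\flat-v+b.\tag{2.5}$$
Here $\delta^\flat=\delta/4$ if $\delta\ge0$, and $\delta^\flat=3\delta$ if $\delta<0$.

A front satisfies $\mathcal LH=-bU'$. The corner at the center of a hole is convex, so that (2.3)–(2.4) yield
$$\mathcal LH\le2vU'-\tfrac s2(1-U)^2-\tfrac b2U'.$$
The sum of the first two terms can be positive only where $1-U\le Cv/s$. If $v/s$ is small, at such points $y\ge0$ and $U'\le C\sqrt{v/s}\,\sqrt{1-U}$. Hence, for $v/s$ small,
$$\mathcal LH\le\varepsilon-\tfrac b2U'(y),\qquad\varepsilon\doteq\begin{cases}0&\text{for a front},\\ Cv\sqrt{v/s}\;e^{-\lambda_1|y|/2}&\text{for a hole}.\end{cases}\tag{2.6}$$

**Lemma 2.2.** *There is a constant $C_1$ with the following property. Let $\Pi=\prod_iH_i$ be any finite product of layers satisfying (2.6). Let $q\ge0$ be a bounded Lipschitz function with*
$$q_t-q_{xx}+\nu q\ \ge\ \sum_i\varepsilon_i+C_1\sum_{i<j}(1-H_i)(1-H_j).\tag{2.7}$$
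*Assume that at every point at least one of the following holds:*
$$\text{(a) }\ \Pi\le2\eta;\qquad\text{(b) }\ \Pi\ge1-\eta\ \text{ and }\ q\le\eta;\qquad\text{(c) }\ C_1q\le\sum_ib_i(1-H_i).\tag{2.8}$$
*Then $\Pi-q$ is a lower solution.*

**Proof.** On $[0,1]^2$, the function $f(a a')-af(a')-a'f(a)$ vanishes when $a=1$ or $a'=1$, and its mixed derivative is bounded by $4\Lambda$. By induction on the number of factors,
$$\Bigl|f(\Pi)-\sum_i\frac\Pi{H_i}f(H_i)\Bigr|\le4\Lambda\sum_{i<j}(1-H_i)(1-H_j).$$
From (2.1)–(2.3) we also have $|\partial_xH_i|\le C(1-H_i)$ and $U'(y_i)\ge C^{-1}H_i(1-H_i)$. For $C_1$ large, the product rule and (2.6)–(2.7) now give
$$\mathcal L(\Pi-q)\le-C^{-1}\,\Pi\sum_ib_i(1-H_i)+\bigl[\nu q+f(\Pi)-f(\Pi-q)\bigr].$$
In cases (a) and (b) the bracket is nonpositive. Otherwise $\Pi>2\eta$ and (c) holds. The right side is then at most $(\nu+\Lambda-2\eta C_1/C)q\le0$. ∎

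## 3. A hierarchical control strategy

From now on (A1)–(A2) are assumed. The controls in this section are proportional and independent of $x_2$. This suffices for upper bounds, because the additive control $\alpha u\le\alpha$ produces the same solution.

A set is *clear* at time $t$ if $u(t,\cdot)\le\eta/2$ on it.

**Lemma 3.1.** *There is a constant $K$ such that the following holds for every control and every solution with values in $[0,1]$. Set $\tau(L)\doteq\min\{K^{-1}e^{\lambda_0L},1/\delta\}$.*

*(i) If $]-\infty,a]$ is clear at time $0$, then $]-\infty,a-K-\delta t_1]$ is clear at any time $t_1\ge1$.*

*(ii) Let an interval of length $L$ be clear at time $0$, and let $1\le t_1\le\tau(L)$. Then this interval, shortened by $K$ at each end, is clear at time $t_1$.*

*(iii) Let two intervals of length $L$, at distance $w\ge K$, be clear at time $0$. If $t_1\doteq w^4e^{\lambda_1w}\le\tau(L)$, then their convex hull, shortened by $K$ at each end, is clear at time $t_1$.*

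**Proof. 1.** The function $1-u$ is an upper solution of the uncontrolled equation with source $\widetilde f(z)=-f(1-z)$. We apply Section 2 to $\widetilde f$. Its profile is $\widetilde U(y)=1-U(-y)$, the rates $\lambda_0,\lambda_1$ are interchanged, and $\delta$ changes sign.

Fix $K'$ with $\widetilde U(1-K')\le\eta/2$. At each finite endpoint of the convex hull of the given clear intervals we place a front, shifted inward by $K'$ and increasing toward the interior. In case (iii) we add a hole of radius $w/2+K'$, centered between the two intervals. With $\eta_1=\eta(1-e^{-\nu})/4$, choose
$$q(t)=\frac\eta2e^{-\nu t}+\frac{\eta_1}{t_1},\qquad b_i(t)=\frac{C_1}\eta q(t),\qquad v=\frac w{t_1}.$$
At $t=0$ we have $\Pi-q\le1-u$, because $\Pi\le\eta/2$ outside the clear intervals. Condition (2.8) holds because $q\le\eta$ and $\sum_i(1-H_i)\ge1-\Pi$.

**2.** We have $\int_0^{t_1}b_i\,dt\le C$. Hence each front moves by at most $C+\delta t_1$, which is bounded in cases (ii)–(iii). The radius of the hole stays below $w/2+C$, so that $v/s\le Cw^{-3}$. Its final radius is at most $C-w/2$.

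The left side of (2.7) equals $\nu\eta_1/t_1$. In case (i) the right side vanishes. In the other cases the products contribute at most $Ce^{-\lambda_0L}\le C/(Kt_1)$, and the hole contributes $\varepsilon\le Cw^{-1/2}/t_1$. For $K$ large, Lemma 2.2 applies and gives $u\le1-\Pi+q$.

At time $t_1$ one has $q\le\eta/2-\eta_1$. Moreover, for $K$ large, $1-\Pi\le\eta_1$ on the sets in the statement. ∎

We say that a control $\alpha$ *clears* a set at time $t$ if this set is clear at that time for all initial data in $[0,1]$ and all controls $\ge\alpha$. Given $L_0$, define
$$w_n\doteq\rho L_n-\frac5{\lambda_1}\ln L_n,\qquad L_{n+1}\doteq2L_n+w_n-6K.$$
For $L_0$ large one has $2L_n\le L_{n+1}\le(2+\rho)L_n$. Since $\sum_nL_n^{-1}\ln L_n\le C$, it follows that
$$L_n\asymp(2+\rho)^nL_0,\qquad2^n\asymp(L_n/L_0)^\theta.\tag{3.1}$$

**Lemma 3.2.** *Let $L_0$ be large enough, and let $1\le T_0\le L_0^2$. Let $\alpha_0$ act during $[0,T_0]$ and clear an interval of length $L_0$ at time $T_0$. Assume that $n=0$ or $\delta e^{\lambda_0L_n}\le1$.*

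*Then there is a control $\alpha_n$, made of $2^n$ translates of $\alpha_0$ acting one after the other during $[0,2^nT_0]$, which clears an interval of length $L_n$ at a time $T_n\in[2^nT_0,\,e^{\lambda_0L_n/2}]$.*

**Proof.** We argue by induction. Let $\alpha_n$ be given and assume $\delta e^{\lambda_0L_{n+1}}\le1$. Start one copy of $\alpha_n$ at time $0$ and another at time $2^nT_0$.

Since $2^nT_0\le L_n^2\le\tau(L_n)$, by Lemma 3.1(ii) the first copy leaves a clear interval of length $L_n-2K$ at time $T_n+2^nT_0$. Position the second copy so that the interval which it clears at that time lies at distance $w_n$ from this one. We have
$$t_1\doteq w_n^4e^{\lambda_1w_n}\le\rho^4L_n^{-1}e^{\lambda_0L_n}\le\tau(L_n-2K).$$
By Lemma 3.1(iii), an interval of length $L_{n+1}$ is clear at time
$$T_{n+1}\doteq T_n+2^nT_0+t_1\le e^{\lambda_0L_n}\le e^{\lambda_0L_{n+1}/2}.\qquad∎$$

To start the induction, fix $L_0$ large and $\beta\geq1$ with $3e^{-\beta}\le\eta/2$. Take
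$$T_0=1,\qquad\alpha_0=(\Lambda+\beta)\,\mathbf 1_{[0,1]\times[-\beta,L_0+\beta]}.\tag{3.2}$$
On this rectangle $u_t\le u_{xx}-\beta u$. Comparison gives $u\le e^{-\beta t}+e^{-x-\beta}+e^{x-L_0-\beta}$, so that $\alpha_0$ clears $[0,L_0]$ at time $1$.

**Theorem 3.1.** *Assume (A1)–(A2). For $D\ge1$ and $T\ge2$ one has $J(D,T)\le CD\min\{D,\ell\}^{\theta-1}$.*

**Proof.** Let $n$ be the largest integer such that $L_n\le D$ and $e^{\lambda_0L_n}\le\min\{T,1/\delta\}$, taking $n=0$ if there is none. Then $L_n\asymp\min\{D,\ell\}$, $T_n\le T-1$ and $\delta T_n\le C$.

Since $u\le U(x+\delta t)$, a half line $]-\infty,-C]$ is clear at time $T_n$. With at most $CD/L_n$ simultaneous copies of $\alpha_n$ we also clear $[-C,4D+K]$. By (3.1) the cost is at most $CDL_n^{\theta-1}$.

By Lemma 3.1(i), the half line $]-\infty,4D-\delta T]$ is clear at time $T$. Therefore $\mathcal R(T)\ge4D(\frac12-\frac\eta2)\ge D$. ∎

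## 4. A lower bound on the cost

We now allow arbitrary controls on the strip.

**Theorem 4.1.** *Assume (A1)–(A2), and let $T\ge2$. Every admissible control, additive or proportional, with $\int_0^T\mathcal E(t)\,dt\le M$ satisfies*
$$\mathcal R(T)\le CM\cdot\min\bigl\{\ell,\,1+M^{1/\theta}\bigr\}^{1-\theta}.\tag{4.1}$$
*Together with Theorem 3.1, this yields (1.2).*

We shall bound $u$ from below by a product of layers, and give a hole of radius $r\le\ell$ a weight of order $(1+r^+)^\theta$. The total weight will be bounded by $CM$.

The proof uses parameters $\omega,\gamma\le1$ and $R,K_1,A\ge1$, chosen in this order. Until they are fixed in step 6, the constants $C$ do not depend on them.

**Proof. 1.** We first replace the control by smooth corrections at integer times. Let
$$\mathsf k(x)=1/\cosh(\kappa x),\qquad \kappa=\min\{\lambda_1/2,\sqrt{\nu/2}\},$$
and call $\mathcal Q$ the cone of convolutions of $\mathsf k$ with finite positive measures. Every $q\in\mathcal Q$ satisfies
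$$q''\le\tfrac\nu2q,\qquad q(x)\le e^{\kappa|x-x'|}q(x').\tag{4.2}$$

Let $u_0=U$. For $k\geq1$, let $u_k$ be the value at time $k$ of the solution whose control is switched off at time $k-1$. Call $S$ the time-one map of the uncontrolled equation on $\Sigma$.

The functions $Su_k$ and $u_{k+1}$ are the values at time $k+1$ of two solutions whose controls differ only during $[k-1,k]$. At times in $[1,2]$, the Neumann heat kernel of $\Sigma$ is bounded by $C\mathsf k(x_1-x_1')$. Since $g\le\alpha$ and $|f'|\le\Lambda$, with $N=\lfloor T\rfloor$ Duhamel's formula gives
$$u_{k+1}\ge Su_k-\zeta_k(x_1),\qquad\zeta_k\in\mathcal Q,\qquad\sum_{k<N}\int\zeta_k\le CM.\tag{4.3}$$
In the same way,
$$\mathcal R(T)\le C\int_\Sigma\bigl(U(x_1+\delta N)-u_N\bigr)dx+CM.\tag{4.4}$$

**2.** A *configuration* consists of a front $U(x-r_0)$ and finitely many holes, with centers $x_i$ and radii $r_i>-R$. Call $\Pi$ the product of these layers, and set
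$$I_0=\,]-\infty,r_0],\qquad I_i=[x_i-r_i^+,\,x_i+r_i^+].$$
Define
$$\bar\ell=\frac\ell{2\lambda_0},\qquad\hat r=\min\{r^+,\bar\ell\},\qquad\sigma(r)=\rho\hat r+K_1\ln(e+\hat r).$$
Two layers are *close* if their intervals are at distance less than $2\sigma(a)$. Here $a$ is the smaller of the two radii, or the radius of the hole if the other layer is the front.

There is a constant $K_0\geq 1$ such that, for all $y_1,y_2$,
$$U(z+1-K_0)\le U(y_1)U(y_2),\qquad z\doteq\min\{y_1,y_2,y_1+y_2\}.\tag{4.5}$$
This follows from (2.1): the product is at least $C^{-1}e^{\lambda_0z}$ if $z\le0$, and at least $\max\{1/4,\,1-Ce^{-\lambda_1z}\}$ if $z>0$.

We *merge* two close layers as follows. First replace the radii of the holes involved by their positive parts, which does not increase $\Pi$.

- For holes $(x_1,a)$ and $(x_2,a')$ with $a\le a'$, choose $\bar x$ between the centers so that $|\bar x-x_1|\le a'+\sigma(a)$ and $|\bar x-x_2|\le a+\sigma(a)$. Replace both holes by one with center $\bar x$ and radius $a+a'+\sigma(a)+K_0$.
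- For the front and a hole of radius $a$, remove the hole and increase $r_0$ by $2a+2\sigma(a)+K_0$. We say that the hole is *absorbed*.

In both cases the new variable $y$ is at most $\min\{y_1,y_2,y_1+y_2\}-K_0$, where $y_1,y_2$ are the variables of the old layers. By (2.2) and (4.5), $\Pi$ does not increase. The new interval contains the two old ones. After finitely many mergers, no two layers are close.

**3.** Set $\psi(a)=2a+\sigma(a)+K_0$. The weight $\Phi$ is the concave $\mathcal C^1$ function which equals $A+(1+r)^\theta$ on $[0,\psi(\bar\ell)]$ and is affine on each side of this interval. Notice that
$$\frac\theta{1+\min\{r^+,\psi(\bar\ell)\}}\le\Phi'(r)\le1.$$
We claim that, for $A$ large depending on $R,K_1$ but not on $\ell$,
$$\Phi\bigl(a^++(a')^++\sigma(a)+K_0\bigr)\le\Phi(a)+\Phi(a')\qquad\text{for }-R\le a\le a'.\tag{4.6}$$

Taking positive parts changes the right side by at most $2R$. It thus suffices to bound from above the left side minus the right side, when $A=0$ and $a\geq0$. By concavity we can assume $a'=a$. For $a>\bar\ell$, the function $\Phi(\psi(a))-2\Phi(a)$ has derivative $2\Phi'(\psi(a))-2\Phi'(a)\le0$. For $a\le\bar\ell$, the identity $(2+\rho)^\theta=2$ yields
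$$(1+\psi(a))^\theta\le2(1+a)^\theta+(1+a)^{\theta-1}\bigl(K_1\ln(e+a)+K_0\bigr).$$
The last term is bounded because $\theta<1$. This proves the claim.

Enlarging $A$, we also have $\Phi(r)\ge(1+r^+)^\theta\geq1$ for $r\ge-R-\delta-2$.

**4.** By induction we construct configurations, with products $\Pi_k$, and functions $p_k,p_k'\in\mathcal Q$ such that
$$u_k\ge\Pi_k-q_k,\qquad q_k\doteq p_k+p_k'.\tag{4.7}$$
For $k=0$ there are no holes, $r_0=0$ and $p_0=p_0'=0$. To pass from $k$ to $k+1$ we perform four operations. The constants $R_1,\eta_2$ will be chosen in step 5.

- *Insert* a hole of radius $R_1$ at each integer $j$ where $p_k(j)>e^{-\kappa}\eta_2/2$. By (4.2), there are at most $C\int p_k$ such integers.
- *Merge* until no two layers are close. Below, $r_i$ and $I_i$ refer to this stage.
- *Move* the layers by (2.5) for $t\in[0,1]$, with constants $b_i\in[0,1]$ and $v_i=\gamma s(r_i)/(1+r_i^+)^2$.
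- *Discard* the holes whose radius has become $\le-R$. Call $n_k$ their number.

Set $h_i(x)=e^{-\lambda_1\operatorname{dist}(x,I_i)}$. The speeds are at most $\delta+2$, and the intervals are at mutual distance at least $2K_1\ge2$. Hence, during the motion,
$$1-H_i\le Ch_i,\qquad\sum_i\sqrt{h_i}\le C,\qquad s(r_i(t))\asymp s(r_i).\tag{4.8}$$
Since $\ln h_i$ is Lipschitz, $h_ih_j\le C\,\mathsf k*(h_ih_j)$. The right side of (2.7) is therefore bounded by
$$G_k\doteq C\sqrt\gamma\sum_{i\ge1}\frac{v_i}{1+r_i^+}\sum_{\xi\in\partial I_i}\mathsf k(\cdot-\xi)+C\,\mathsf k*\sum_{i<j}h_ih_j\ \in\mathcal Q.$$
Discarding raises the product by at most
$$G_k'\doteq Ce^{-\lambda_1R}\sum_{i\text{ discarded}}\mathsf k(\cdot-x_i)\ \in\mathcal Q.$$
We claim that, given $\omega$, one can choose $\gamma,R,K_1$ so that
$$G_k,G_k'\le\omega,\qquad\int G_k'\le\omega n_k,\qquad\int G_k\le\omega\sum_{i\ge1}\Phi'(r_i)\Bigl(v_i+\delta+\frac1T\Bigr).\tag{4.9}$$

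The bounds on $G_k'$ hold for $R$ large. Since $h_ih_j\le e^{-\lambda_1K_1}\sqrt{h_ih_j}$, we have $G_k\le C\sqrt\gamma+Ce^{-\lambda_1K_1}$. The first term of $G_k$ has integral at most $C\sqrt\gamma\sum\Phi'(r_i)v_i$.

To estimate the second term, observe that $\int h_ih_j\le C(1+d)e^{-\lambda_1d}$, where $d=\operatorname{dist}(I_i,I_j)$. The sum over all intervals to the right of a given one is bounded by a constant times this expression for its nearest neighbor. Assign each pair of neighbors to its smaller hole. Each hole receives at most two pairs, hence
$$\sum_{i<j}\int h_ih_j\le C\sum_{i\ge1}\bigl(1+\sigma(r_i)\bigr)e^{-2\lambda_1\sigma(r_i)}.$$
Moreover,
$$\frac{(1+\sigma(r_i))e^{-2\lambda_1\sigma(r_i)}}{\Phi'(r_i)}\le CK_1^2(e+\hat r_i)^{2-2\lambda_1K_1}e^{-2\lambda_0\hat r_i}.$$
For $K_1$ large, this is an arbitrarily small multiple of $v_i$ when $r_i\le\bar\ell$, and of $e^{-\ell}\le\delta+1/T$ when $r_i>\bar\ell$. This proves (4.9).

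We now define
$$p_{k+1}=e^{-\nu/2}p_k+\zeta_k,\qquad p_{k+1}'=e^{-\nu/2}p_k'+G_k+G_k'.$$
Then $\sum_{k\le N}\int p_k\le CM$. For $\omega$ small, we also have $p_k'+G_k\le C\omega\le\eta_2/2$.

**5.** By (4.2), the function $q(t)=e^{-\nu t/2}q_k+tG_k$ satisfies (2.7). We choose
$$b_i=\min\Bigl\{1,\ B\sum_{\xi\in\partial I_i}(q_k+G_k)(\xi)\Bigr\}$$
and check (2.8).

Suppose that $q(t,x)>\eta_2$. Then $p_k(x)>\eta_2/2$, so that a hole was inserted at the integer nearest to $x$. Its interval is contained in some $I_i$. For $R_1$ large we thus have $\Pi(t,x)\le U(C-R_1)\le2\eta$, which is case (a).

We take $\eta_2\le\eta$. It then remains to consider points where $q\le\eta_2$ and $2\eta<\Pi<1-\eta$. There $\sum_i(1-H_i)>\eta$. By (4.8), some layer satisfies $2\eta<H_i\le1-\eta_3$, for a constant $\eta_3>0$. By (2.2), the point $x$ lies within a bounded distance from $\partial I_i$.

Choose $\eta_2=\min\{\eta,\eta_3/C_1\}$. If $b_i=1$, then $C_1q\le\eta_3b_i$. If $b_i<1$, the same inequality follows from (4.2), for $B$ large. This is case (c). Notice that $R_1,\eta_2,B$ do not depend on $\omega,\gamma,R,K_1,A$.

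By Lemma 2.2 and comparison on $\Sigma$, we get $Su_k\ge\Pi(1)-q(1)$. In view of (4.3) and the definition of $G_k'$, this proves (4.7) for $k+1$.

**6.** At stage $k$, let $\mathcal A_k$ be the total weight of the holes absorbed so far, each counted at the time of its absorption. Let $\mathcal B_k$ be the sum of the values of $b_0$ used so far. Summing over the holes of $\Pi_k$, define
$$V_k\doteq\sum_{\text{holes}}\Phi(r)+\mathcal A_k+\mathcal B_k+C_2\int q_k,\qquad V_0=0.$$
Insertion increases this quantity by at most $C\Phi(R_1)\int p_k$. By (4.6), merging does not increase it. By the concavity of $\Phi$, the remaining operations increase it by at most
$$\sum_{i\ge0}b_i-\sum_{i\ge1}\Phi'(r_i)\Bigl(v_i+\frac\delta4\Bigr)-n_k-C_2(1-e^{-\nu/2})\int q_k+C_2\int(G_k+G_k'+\zeta_k).\tag{4.10}$$

The intervals are separated, so that (4.2) gives $\sum_ib_i\le C_3\int(q_k+G_k)$. We take $C_2=C_3/(1-e^{-\nu/2})$ and $\omega\le1/(8C_2)$, and then fix the other parameters. By (4.9), the expression (4.10) is at most
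$$\frac1T\,[\text{number of holes}]+C_2\int\zeta_k.$$
Each hole has weight at least one. Therefore
$$V_{k+1}\le\Bigl(1+\frac1T\Bigr)\Bigl(V_k+C\int p_k\Bigr)+C\int\zeta_k,$$
and we conclude that $V_N\le CM$.

**7.** Every hole which was absorbed, or which belongs to $\Pi_N$, satisfies $(1+r^+)^\theta\le\Phi(r)\le CM$. Since $\psi(\bar\ell)\le C\ell$, it also satisfies $\Phi(r)\ge C^{-1}\ell^{\theta-1}(1+r^+)$. Hence
$$1+r^+\le C\,\Gamma\,\Phi(r),\qquad\Gamma\doteq\min\{\ell,1+M^{1/\theta}\}^{1-\theta}.$$
An absorbed hole advances the front by at most $C(1+r^+)$. A surviving hole has $\int(1-H_r)\,dx\le C(1+r^+)$. Evaluating the positions and radii at stage $N$, from (4.7) we obtain
$$\int_\Sigma\bigl(U(x_1+\delta N)-u_N\bigr)dx\le(r_0+\delta N)+C\sum_{\text{holes}}(1+r^+)+\int q_N\le C\,\Gamma\,V_N.$$
By (4.4), this proves (4.1).

Finally, if $\mathcal R(T)\ge D\ge1$, then $D\le CM\ell^{1-\theta}$ and $D\le C(M+M^{1/\theta})$. Thus $M\ge C^{-1}\max\{D\ell^{\theta-1},D^\theta\}$, which is the lower bound in (1.2). ∎

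## 5. The minimum effort for a given speed

We say that a control *realizes the speed $c$* if
$$\bigl\|u(t,\cdot)-\mathbf 1_{\{x_1>ct\}}\bigr\|_{\mathbf L^1(\Sigma)}=o(t)\qquad\text{as }t\to\infty.\tag{5.1}$$
Equivalently, $u(t/\epsilon,x_1/\epsilon,x_2)\to\mathbf 1_{\{x_1>ct\}}$ in $\mathbf L^1$ as $\epsilon\to0$. This is the analogue, for a flat front, of the sharp interface limit in Theorem 7.1 of [6]. Taking the infimum over all such controls, define
$$\overline E(c)\doteq\inf\ \limsup_{T\to\infty}\frac1T\int_0^T\mathcal E(t)\,dt.$$

We recall the traveling wave cost from [6, Section 3.1 and step 1 of the proof of Theorem 4.1]. Let $P^-$ be the unstable manifold of $(0,0)$, and $P^+$ the stable manifold of $(1,0)$, for the phase plane equation $dP/dU=-c-f(U)/P$. Set
$$E_0(c)=P^+(u^*)-P^-(u^*).$$
Then $E=E_0$ in the additive case, while $E_0\le E\le E_0/u^*$ in the proportional case.

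**Theorem 5.1.** *Assume (A1)–(A2). For both choices of $g$, uniformly for $c>-\delta$, one has $E(c)\asymp c+\delta$. On the other hand,*
$$\overline E(c)\asymp\frac{c+\delta}{[\ln(e+1/\delta)]^{1-\theta}}\quad\text{if }\delta>0,\qquad\qquad\overline E(c)=0\quad\text{if }\delta=0.$$

**Proof. 1.** The additive control $(c+\delta)U'$ moves the profile $U$ with speed $c$. Hence $E_0(c)\le c+\delta$.

Let $\overline P$ be the orbit of $U$. The manifolds depend monotonically on $c$, so that $P^-\le\overline P\le P^+$. On $[u^*,(1+u^*)/2]$, the difference $d=P^+-\overline P\geq0$ satisfies
$$d'=-(c+\delta)+\frac{f}{P^+\overline P}\,d\le-(c+\delta)+Cd.$$
Integrating backward, we find $E_0(c)\ge d(u^*)\ge C^{-1}(c+\delta)$.

**2.** Condition (5.1) implies $\mathcal R(T)=(c+\delta)T+o(T)$. The lower bound on $\overline E$ now follows from Theorem 4.1.

**3.** For the upper bound, take $\alpha_0$ as in (3.2), and any $n$ allowed by Lemma 3.2. Let $N\ge1$ be the smallest integer such that
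$$t_*\doteq\frac{NL_n-K}{c+\delta}\ge1.$$
Since $u\le U(x+\delta t)$, some half line $]-\infty,X_0]$ is clear at time $T_n$. Set $X_j=X_0+jct_*$. At each time $jt_*$, $j\geq1$, start $N$ copies of $\alpha_n$ which together clear $[X_j-NL_n,X_j]$ at time $T_n+jt_*$.

We have $X_j-K-\delta t_*=X_{j+1}-NL_n$. By induction and Lemma 3.1(i), the half line $]-\infty,X_j]$ is clear at time $T_n+jt_*$. The mean effort is at most
$$\frac{CN2^n}{t_*}\le C(c+\delta)L_n^{\theta-1}.$$
If $\delta>0$, the largest allowed $n$ gives $L_n\asymp\ln(e+1/\delta)$. If $\delta=0$, then $n$ can be arbitrarily large.

**4.** It remains to verify (5.1). Here the constants may depend on $n$ and $c$. By Lemma 3.1(i), for some $K'$ the half line $x\le ct-K'$ is clear at all times, and the control vanishes for $x\ge ct+K'$. Fix $\lambda\in\,]0,\lambda_0]$ with $\lambda^2+|c|\lambda\le\nu$.

On the clear half line one has $u_t\le u_{xx}-\nu u$. Comparison gives $u\le Ce^{\lambda(x-ct)}$ there.

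Next, set $y=x-ct-K''$. By Lemma 2.2, with one front and $b=c+\delta$, the function
$$U(y)-\epsilon\min\{1,e^{-\lambda y}\}$$
is a lower solution for small $\epsilon>0$. For $K''$ large it is negative on the support of the control, and hence it remains below $u$. These two bounds show that the norm in (5.1) stays bounded. ∎

**Remark 5.1.** The moving set theory in [7] requires a convex effort function with $E-cE'\ge0$. The function $C^{-1}(c+\delta)^+$ has both properties and lies below $E$. Replacing $E$ by its largest minorant with these properties thus saves only a bounded factor.

## 6. Controls with bounded effort

In [6] the effort is penalized by a convex function, which discourages strong pulses. We study here the limiting case of a hard constraint.

In this section $f$ is fixed, with $\int_0^1f=0$, so that $\delta=0$. Controls are additive and independent of $x_2$. Let $\mathcal R_m(T)$ be the supremum of $\mathcal R(T)$ over all admissible controls with $\mathcal E(t)\le m$, and let $m^*$ be as in (1.4). Since $(U')^2=2\int_U^1f$, one has $m^*=2\max U'$.

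**Theorem 6.1.** *In the above setting, let $f$ satisfy (A1). Then the following holds for all large $T$.*

*(i) There is $c_0>0$ such that, if $m=E(c)$ with $0<c\le c_0$, then $\mathcal R_m(T)\le cT+C$.*

*(ii) If $f$ is concave on $[u^*,1]$ and $m\le m^*$, then $\mathcal R_m(T)\le CT$.*

*(iii) If $m>m^*$, then $\mathcal R_m(T)\asymp T(\ln T)^{1-\theta}$, with constants depending on $m$.*

**Proof. 1.** Toward (i), translate $U$ so that $U(0)=u^*$. For small $c$, the optimal profile $W$ in Theorem 3.1 of [6] satisfies
$$W''+cW'+f(W)=m\,\boldsymbol\delta_0,\qquad W(0)=u^*,$$
where $\boldsymbol\delta_0$ is the Dirac mass at the origin. Define $Y(x)=e^{cx}W'(x)/W'(0\pm)$ for $\pm x>0$. Then $Y'=-e^{cx}f(W)/W'(0\pm)$. Since $f(u^*)=0<f'(u^*)$, the function $Y$ is $\mathcal C^1$ and satisfies
$$Y''-cY'+f'(W)Y=0,\qquad Y(0)=1,\qquad0<Y(x)\le1-C^{-1}\min\{1,x^2\}.\tag{6.1}$$
As $c\to0$ one has $m\to0$, $W\to U$ uniformly, and $Y\to U'/U'(0)$ in $\mathbf L^2$. The functions $W(1-W)$, $W'$, $Y$ and $Y'$ decay exponentially, uniformly in $c$. Below, $o(1)$ denotes a quantity which tends to zero with $c$, uniformly in time and in the control.

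The front $U$ is exponentially stable in the sup norm, up to translations (see [11] and [13, Section 5.4]). In particular, over some fixed time the free flow halves any sufficiently small distance from the translates of $U$. Over the same time, by Duhamel's formula the control changes $u$ by at most $Cm$ in the sup norm. This distance therefore remains $\le Cm$.

By the implicit function theorem, there is a Lipschitz function $\xi(t)$ with $\xi(0)=o(1)$ such that
$$z(t,x)\doteq u(t,x+\xi(t))-W(x)\qquad\text{satisfies}\qquad\|z\|_\infty=o(1),\quad\int Yz\,dx=0.$$
Calling $\mu(t,x)=\alpha(t,x+\xi(t))$, we have
$$z_t=z_{xx}+\dot\xi z_x+f(W+z)-f(W)+(\dot\xi-c)W'+m\boldsymbol\delta_0-\mu.\tag{6.2}$$

**2.** Introduce the defect
$$d(t)\doteq m-\int Y\mu\,dx=\bigl(m-\mathcal E(t)\bigr)+\int(1-Y)\mu\,dx\ \in[0,m].$$
Testing (6.2) with $Y$ and using (6.1), we obtain
$$(\dot\xi-c)\int(YW'-Y'z)\,dx=-d+O\Bigl(\int Yz^2\,dx\Bigr).$$
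The integral on the left lies between two positive constants. Hence $\dot\xi=o(1)$ and
$$\dot\xi-c\le-C^{-1}d+C\|z\|_2^2,\qquad|\dot\xi-c|\le Cd+o(1)\|z\|_2.\tag{6.3}$$

The operator $-\partial_x^2-f'(U)$ is nonnegative, and zero is a simple isolated eigenvalue with eigenfunction $U'$. Therefore
$$\mathbf A\varphi\doteq-\varphi''-f'(U)\varphi+\langle U',\varphi\rangle U'$$
is a positive isomorphism from $H^2$ onto $\mathbf L^2$. We test (6.2) with $\varphi=\mathbf A^{-1}z$, for which $\|\varphi\|_{W^{1,\infty}}\le C\|\varphi\|_{H^2}\le C\|z\|_2$. By (6.1) and the Cauchy–Schwarz inequality,
$$|\langle m\boldsymbol\delta_0-\mu,\varphi\rangle|\le C\|z\|_2\Bigl(m-\mathcal E+\int\min\{1,|x|\}\mu\,dx\Bigr)\le C\sqrt{md}\,\|z\|_2.$$

Moreover, $\langle U',z\rangle=\langle U'-U'(0)Y,z\rangle=o(1)\|z\|_2$ and $|f(W+z)-f(W)-f'(U)z|\le o(1)|z|$. Integrating the term $\dot\xi z_x$ by parts, and using (6.3) with $d\le\sqrt{md}$, we find
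$$\frac12\frac d{dt}\langle z,\mathbf A^{-1}z\rangle+\|z\|_2^2\le o(1)\|z\|_2^2+C\sqrt{md}\,\|z\|_2.$$
Thus $\int_0^T\|z\|_2^2\,dt\le C+Cm\int_0^Td(t)\,dt$. For small $m$, the first inequality in (6.3) now yields $\xi(T)\le cT+C$.

Outside a bounded interval one has $f'\le-\nu$ between $W$ and $W+z$. From (6.2) it follows that $\frac d{dt}\|z\|_1\le-\nu\|z\|_1+C$. Therefore
$$\mathcal R(T)\le\xi(T)+\|U-W\|_1+\|z(T)\|_1\le cT+C,$$
proving (i).

**3.** For (ii) we use a symmetrization argument in the spirit of [2], still with $U(0)=u^*$. Let $F$ be the convex $\mathcal C^1$ function equal to $-f(1-z)$ on $[0,1-u^*]$ and affine for larger $z$. The function $Z(x)=1-U(|x|)$ solves $Z''+F(Z)+m^*\boldsymbol\delta_0=0$. Let $z\geq0$ now denote the solution of
$$z_t=z_{xx}+F(z)+\alpha,\qquad z(0,\cdot)=0.$$

For $h\ge0$, and for $H$ even and nonincreasing in $|x|$, write $h\prec H$ if $\int_\Omega h\le\int_{-|\Omega|/2}^{|\Omega|/2}H$ for every measurable set $\Omega$. This relation is preserved by sums. By the Hardy–Littlewood–Pólya inequality, it is preserved by composition with the convex nondecreasing function $F_1(z)=F(z)+\Lambda z$, which vanishes at zero. By Riesz's rearrangement inequality [14, Chapter 3], it is preserved by convolution with the heat kernel $\mathsf h_s$. In addition, $\mathsf h_s*\alpha(t,\cdot)\prec m^*\mathsf h_s$.

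Starting from $z^0=0$, the Picard iterates thus satisfy
$$z^{n+1}(t)=\int_0^te^{-\Lambda s}\,\mathsf h_s*\bigl(F_1(z^n)+\alpha\bigr)(t-s)\,ds\ \prec\ \int_0^\infty e^{-\Lambda s}\,\mathsf h_s*\bigl(F_1(Z)+m^*\boldsymbol\delta_0\bigr)ds=Z.$$
In the limit, $z\le1-u^*$ and $\|z(t)\|_1\le\|Z\|_1$. In particular, $F(z)=-f(1-z)$.

With $c_1=\lambda_1+\Lambda/\lambda_1$, comparison now gives $1-u\le z+Ce^{-\lambda_1(x-c_1t)}$. Using this bound for $x>c_1T$, and $u\ge0$ elsewhere, we obtain $\mathcal R(T)\le c_1T+C$.

**4.** The upper bound in (iii) is Theorem 4.1 with $M=mT$. For the lower bound we need a new control $\alpha_0$ in Lemma 3.2. With $\varrho(x)=\sqrt{x^2+\epsilon^2}$, set
$$\bar u(t,x)=\begin{cases}1-t\bigl(1-U(\varrho+R)\bigr),&0\le t\le1,\\ U\bigl(\varrho+R-\epsilon(t-1)\bigr),&t\ge1,\end{cases}\qquad\bar\mu=\bigl[\bar u_{xx}+f(\bar u)-\bar u_t\bigr]^+.$$
For $t<1$ one has $\int\bar\mu\,dx\le Ce^{-\lambda_1R}$. For $t>1$,
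$$\int\bar\mu\,dx\le\int\Bigl(U'\varrho''+|U''|\bigl(1-(\varrho')^2\bigr)+\epsilon U'\Bigr)dx\le m^*+C\epsilon.$$
Fix $R$ and $\epsilon$ so that both bounds are at most $m$.

The function $\bar u$ is an upper solution for the proportional control $\alpha_0=\bar\mu/\bar u$. For $L_0$ large, this control therefore clears an interval of length $L_0$ at a time $T_0\le CL_0\le L_0^2$, after which we switch it off. While it acts, $u\le\bar u$ and hence $\int\alpha_0u\,dx\le m$. If translates of $\alpha_0$ act one at a time, the corresponding additive control thus satisfies $\mathcal E(t)\le m$.

Let $n$ be the largest integer with $e^{\lambda_0L_n}\le T$. Then $L_n\asymp\ln T$ and $2^nT_0\le T_n\le\sqrt T$. Run copies of $\alpha_n$ one after the other, with period $2^nT_0$. As in step 3 of the proof of Theorem 5.1, each copy extends the clear half line by $L_n-K$. For large $T$, at least $T/(2^{n+1}T_0)$ copies take effect before time $T-1$. By Lemma 3.1(i) and (3.1),
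$$\mathcal R(T)\ge C^{-1}\,T\,2^{-n}L_n-C\ \ge\ C^{-1}\,T(\ln T)^{1-\theta}.\qquad∎$$

**Remark 6.1.** All three parts apply to $f(u)=u(1-u)(u-\frac12)$, for which $m^*=\sqrt2/4$. With an effort up to $\sqrt2/4$, the reduction $\mathcal R(T)$ grows at most linearly. With any larger bound on the effort, its optimal growth has order $T(\ln T)^{1-\ln2/\ln3}$.
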